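# Modulation Estimators and Confidence Sets in an Arbitrary Basis: The Exact Tail Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal is observed with independent errors. The data are rotated into a convenient orthonormal basis and tapered by minimizing estimated risk over a convex class. For Gaussian errors, Beran and Dümbgen obtained an oracle inequality and confidence balls under a uniform entropy condition. We determine the error distributions for which these conclusions hold in every basis. Among distributions with four moments, they are exactly those with tails of order $\exp(-cx^{2/3})$. For any other distribution, and suitable classes in the Fourier basis, no data-driven choice of taper satisfies the oracle inequality, and the coverage probability of the balls has limit inferior zero. The positive results rest on a new maximal inequality: over convex sets, Dudley's entropy bound holds unchanged for independent variables with such tails. The exponent $2/3$ cannot be lowered.

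*AMS subject classifications.* Primary 62H12; secondary 60E15, 62G15.

*Key words and phrases.* Canonical process, convexity, coverage probability, entropy integral, oracle inequality, orthogonal transformation, Weibull tails.

## 1 Introduction

Suppose that $Y=\mu+\varepsilon$ is observed in $\mathbf R^n$. The errors $\varepsilon_i$ are independent, with mean zero and a common variance that we scale to one. After choosing an orthogonal matrix $U$, one works with
$$X=UY=\xi+Z,\qquad \xi=U\mu,\qquad Z=U\varepsilon .$$
These vectors are treated as functions on $T=\{1,\dots,n\}$. Products are pointwise, and $\operatorname{ave}$ is the average over $T$. A *modulator* $f\in[0,1]^T$ yields the estimator $fX$, whose loss, risk and estimated risk are
$$L(f)=\operatorname{ave}[(fX-\xi)^2],\qquad R(f)=\operatorname{ave}[f^2+(1-f)^2\xi^2],$$
$$\widehat R(f)=\operatorname{ave}[\widehat\sigma^2f^2+(1-f)^2(X^2-\widehat\sigma^2)].$$
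Here $\widehat\sigma^2$ estimates the variance. Let $\widetilde f$ and $\widehat f$ minimize $R$ and $\widehat R$ over a class $\mathcal F$.

Beran and Dümbgen (1998), cited below as BD, show that the loss of $\widehat fX$ differs from $R(\widetilde f)$ by a term of order $J(\mathcal F)/\sqrt n$, where $J$ is a uniform entropy integral. They go on to build confidence balls around $\widehat fX$. Their treatment allows two kinds of freedom. With Gaussian errors, $U$ is arbitrary. With $U=I$, the risk bound needs only fourth moments, by their Lemma 6.4. In applications $U$ is seldom the identity, and the errors need not be Gaussian. The components of $Z$ are then dependent, and neither case applies.

*For which error distributions does the theory hold in every basis?*

The proofs in BD suggest either four moments or subgaussian tails. The answer lies between the two: for some $\lambda<\infty$,
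$$\mathbb P\{|\varepsilon_i|>x\}\le 2\exp[-(x/\lambda)^{2/3}]\qquad\text{for all }i\text{ and all }x\ge0. \tag{1.1}$$

Section 2 shows that (1.1) is necessary and sufficient for the oracle inequality. It also states the underlying maximal inequality, which applies to arbitrary convex sets, and discusses earlier work. Section 3 finds the same condition for confidence sets. Section 4 contains the proofs.

## 2 Modulation estimators

As in the standing assumption of BD, $\mathcal F$ is a closed convex subset of $[0,1]^T$ that contains the constants in $[0,1]$. For $\mathcal G\subset[-1,1]^T$, let $N(u,\mathcal G)$ be the supremum, over probability measures $Q$ on $T$, of the size of a smallest $u$-net of $\mathcal G$ in $L_2(Q)$. For compact $K\subset\mathbf R^n$, let $H(u,K)$ be the logarithm of the size of a smallest $u$-net in the Euclidean norm $|\cdot|$. Put
$$J(\mathcal G)=\int_0^1\sqrt{\log N(u,\mathcal G)}\,du,\qquad D(K)=\int_0^\infty\sqrt{H(u,K)}\,du .$$
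The letter $C$ denotes universal constants, and $C_\lambda$ denotes constants depending only on $\lambda$.

**THEOREM 2.1** *Assume (1.1). For all $n$, $U$, $\mathcal F$ and $\xi$,*
$$\mathbb E\,|G-R(\widetilde f)|\le C_\lambda J(\mathcal F)\frac{1+\sqrt{\operatorname{ave}(\xi^2)}}{\sqrt n}+C\,\mathbb E|\widehat\sigma^2-1|,$$
*where $G$ may be $L(\widehat f)$, $\inf_{\mathcal F}L$ or $\widehat R(\widehat f)$. The same bound holds for $\mathbb E\operatorname{ave}[(1+\xi^2)(\widehat f-\widetilde f)^2]$.*

Apart from the constant, this is the Gaussian bound of BD. For the converse, call $U$ *flat* if its entries are at most $(2/n)^{1/2}$ in absolute value. The real Fourier basis is flat, as is the basis of contrasts in a two-level factorial design. Let $\|y\|_*$ be the average of the $\lceil n^{3/4}\rceil$ largest of the numbers $|y_i|$.

**THEOREM 2.2** *Let the errors be i.i.d. with finite fourth moment, and let $U=U_n$ be flat. There are classes $\mathcal F_n$ with $J(\mathcal F_n)\le C$ such that*
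$$\sqrt n\,\inf_{\check f}\ \sup_{\operatorname{ave}(\xi^2)\le3}\big[\mathbb E L(\check f)-R(\widetilde f)\big]\ \ge\ \frac{\mathbb E\|\varepsilon\|_*}{3(\log n)^{3/2}}-O(1).$$
*The infimum runs over all rules $\check f=\check f(X)$ with values in $\mathcal F_n$. If (1.1) fails for every $\lambda$, the right side is unbounded.*

The rule $\check f$ may use the error distribution, so replacing $\widehat R$ by a robust criterion cannot restore the bound. The theorem concerns the worst classes of bounded entropy. A particular class may tolerate heavier tails.

The main ingredient of Theorem 2.1 is the following inequality.

**THEOREM 2.3** *Let $\varepsilon_1,\dots,\varepsilon_n$ be independent centered variables satisfying (1.1). For every compact convex $K\subset\mathbf R^n$,*
$$\mathbb E\sup_{v\in K}\langle v,\varepsilon\rangle\le C\lambda D(K).$$

EXAMPLE 1 (Error distributions). Centered Laplace, logistic, gamma and Poisson variables satisfy (1.1). So does a product of three independent standard normal variables. A product of four does not, nor do lognormal or Student variables.

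EXAMPLE 2 (Sharpness of Theorem 2.3). The unit ball $K$ of $\ell_1^n$ has $D(K)\le C(\log n)^{3/2}$, by the count in Section 4.2, and its supremum is $\max_i|\varepsilon_i|$. If i.i.d. variables obey the conclusion of Theorem 2.3 for all $n$, Markov's inequality gives $\mathbb P\{|\varepsilon_1|>C\lambda(\log n)^{3/2}\}\le1/n$. This is (1.1) with another $\lambda$. The vertex set of $K$ has the same supremum but entropy integral of order $(\log n)^{1/2}$. Without convexity, therefore, the inequality forces subgaussian tails.

REMARK A. For subgaussian variables, Theorem 2.3 is the bound of Dudley (1967). For tails $\exp(-x^a)$, ordinary chaining replaces $H^{1/2}$ by $H^{1/a}$; see Dirksen (2015) and Zhang et al. (2026). At $a=2/3$ this gives $H^{3/2}$, whose integral diverges even when $H(u)$ is of order $1/u$.

Talagrand (1994), Latała and Tkocz (2015) and Bogucki (2015) characterize such suprema through functionals involving other metrics or random rescalings of the coordinates. To our knowledge, a bound by the Euclidean integral $D(K)$ is new even for exponential tails. Van Handel (2018) uses convexity and penalization to sharpen Dudley's bound for Gaussian processes. Here they serve to enlarge the family of processes.

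REMARK B. Theorem 2.3 also applies to least squares. Let $\widehat\mu$ be the projection of $Y$ onto a closed convex set $\Theta\ni\mu$, and let $K_r=\{v\in\Theta-\mu:|v|\le r\}$. Since $|\widehat\mu-\mu|^2\le\langle\widehat\mu-\mu,\varepsilon\rangle$, we have $|\widehat\mu-\mu|\le r+r^{-1}\sup_{K_r}\langle v,\varepsilon\rangle$. Hence
$$\mathbb E|\widehat\mu-\mu|\le Cr\qquad\text{whenever}\qquad \lambda D(K_r)\le r^2 .$$
The subgaussian rate of van de Geer (1990) thus extends to (1.1) for every convex model and fixed design. Han and Wellner (2019) and Kuchibhotla and Patra (2022) allow heavier tails, for uniformly bounded classes under random design.

REMARK C. Li (1987) and Kneip (1994) allow non-Gaussian errors when selecting from discrete or ordered families of linear smoothers. Fathi et al. (2022) study shrinkage and Stein's risk estimate without normality. These results do not cover general classes of bounded uniform entropy.

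## 3 Confidence sets

In this section the errors are i.i.d. with a fixed distribution. We take $\widehat\sigma^2=1$ and treat $\beta_3=\mathbb E\varepsilon_1^3$ and $\beta_4=\mathbb E\varepsilon_1^4-3$ as known. The proof of Theorem 3.1 also permits consistent estimates of $\beta_3,\beta_4$ and any $\widehat\sigma^2=1+o_p(n^{-1/2})$.

The objects $U$, $\xi$ and $\mathcal F$ may vary with $n$, subject to
$$\operatorname{ave}(\xi^2)=O(1),\qquad \int_0^1\sup_n\sqrt{\log N(u,\mathcal F_n)}\,du<\infty. \tag{3.1}$$
The second requirement is condition (3.3) of BD, read with the logarithm that their examples call for.

Let $d(f)=\sqrt n\,[L(f)-\widehat R(f)]$ and $B(g)=U^\top\operatorname{diag}(g)U$. Write $a$ for the diagonal of $B(2\widetilde f-1)$, and put $z=U^\top[(1-\widetilde f)\xi]$. The variable $d(\widetilde f)$ has mean zero and variance
$$\tau^2=2\operatorname{ave}[(2\widetilde f-1)^2]+4\operatorname{ave}[(1-\widetilde f)^2\xi^2]+\beta_4\operatorname{ave}(a^2)-4\beta_3\operatorname{ave}(az).$$
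The last two terms vanish for Gaussian errors. To obtain $\widehat\tau^2$, replace $\widetilde f$ by $\widehat f$, $\xi^2$ by $X^2-1$, and the $\xi$ in $z$ by $X$, and take the positive part. The ball of BD, adjusted for skewness and kurtosis, is
$$\widehat C=\big\{y:\operatorname{ave}[(\widehat fX-y)^2]\le\widehat R(\widehat f)+n^{-1/2}\widehat\tau\,\Phi^{-1}(\alpha)\big\}.$$

A normal approximation needs some condition even for a fixed modulator. We use nondegeneracy and the usual negligibility condition for a linear form:
$$\liminf_n\tau>0,\qquad \max_i|z_i|=o(\sqrt n). \tag{3.2}$$

**THEOREM 3.1** *Under (1.1) and (3.1), both $d(\widehat f)-d(\widetilde f)$ and $\widehat\tau^2-\tau^2$ tend to zero in probability. If (3.2) holds as well, then $\mathbb P\{\xi\in\widehat C\}\to\alpha$.*

**THEOREM 3.2** *Suppose that the errors have finite fourth moment and violate (1.1) for every $\lambda$. For any flat $U_n$, there are classes and signals satisfying (3.1) and (3.2) such that $d(\widehat f)\to\infty$ in probability along a subsequence. Along this subsequence, every ball with center $\widehat fX$ and squared radius $\widehat R(\widehat f)+O_p(n^{-1/2})$ has coverage probability tending to zero. This includes $\widehat C$.*

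## 4 Proofs

### 4.1 Auxiliary results

We use Dudley's inequality in the following form. If the coordinates of $y$ are independent, centered and bounded by $M$, then $\mathbb E\sup_K\langle v,y\rangle\le CMD(K)$ for every compact $K$.

Fix $K$, write $H(u)=H(u,K)$, and put $\Psi(s)=\inf_{u>0}[u^2+s^2H(u)]$. Then
$$\int_0^\infty\Psi(s)s^{-2}\,ds\le4D(K). \tag{4.1}$$
Indeed, let $u(s)=\inf\{u>0:s^2H(u)\le u^2\}$. Then $\Psi(s)\le2u(s)^2=4\int_0^{u(s)}u\,du$. Since $u<u(s)$ implies $s>u/\sqrt{H(u)}$, Fubini's theorem gives (4.1).

We first prove Theorem 2.3 for a special noise. For a large integer $b$, let $\pi_b$ put mass $2^{-k}$ at each of $k$ and $-k$, for integers $b\le k\le2b^2$, and the remaining mass at $0$. Define
$$\eta_b(0)=0,\qquad \eta_b(\pm k)=\pm(k^{3/2}-b^{3/2}).$$
Thus $|\eta_b|\le3b^3$.

**PROPOSITION 4.1** *There is a universal integer $b_*$ with the following property. Let $b_1\ge b_*$ and $b_{j+1}\ge b_j^{128}$, and partition the coordinates into blocks $I_1,\dots,I_m$. Let the $\omega_i$ be independent, with law $\pi_{b_j}$ for $i\in I_j$, and put $\eta_i=\eta_{b_j}(\omega_i)$. Then, for compact convex $K$,*
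$$W:=\mathbb E\sup_{v\in K}\langle v,\eta\rangle\le CD(K).$$

**Proof.** We maximize a penalized version of $\mathbb E\langle v,\eta\rangle$ over random vectors in $K$, and bound the penalty of the maximizer by entropy. Put
$$\kappa_j=b_j^{-8},\qquad \theta_j=2^{2-b_j},\qquad e_j=2\sum_{k\ge b_j}(\sqrt e/2)^k .$$
Note that $\mathbb P\{\omega_i\ne0\}\le\theta_j$ on $I_j$. Take $b_*$ so large that $\theta_j/\kappa_j^2$ and $e_j/\kappa_j$ are at most $1/b_j$. The constants $C$ below do not depend on $b_*$.

Let $\mathcal A_j$ be generated by the $\omega_i$ in blocks $j,\dots,m$, with $\mathcal A_{m+1}$ trivial. For a $K$-valued function $v=v(\omega)$, define
$$M_j=\mathbb E(v\mid\mathcal A_j),\qquad x_j=M_j-M_{j+1},$$
$$P_j=\mathbb E\Big[\sum_{i\in I_j}x_{ji}^21\{\omega_i\ne0\}+\kappa_j|x_j|^2\Big],\qquad P=\sum_jP_j .$$
Then $\mathbb E\langle v,\eta\rangle=\sum_j\sum_{i\in I_j}\mathbb E\,x_{ji}\eta_i$. For $s>0$ let
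$$F(s)=\max_v\,[\mathbb E\langle v,\eta\rangle-P/(2s)].$$
The maximum exists because the probability space is finite. We have $0\le F(s)\le s\,\mathbb E|\eta|^2/2$, and $F(s)\uparrow W$ as $s\to\infty$. Hence
$$W\log2=\int_0^\infty[F(s)-F(s/2)]\,\frac{ds}s .$$

From now on $v$ is a maximizer at $s$, so that $F(s)-F(s/2)\le P/(2s)$. By (4.1) and $\sum_j1/b_j\le2/b_*$, it suffices to prove
$$P\le C\Psi(s)+C\sum_jb_j^{-8}\Psi(b_j^7s). \tag{4.2}$$

In Steps 1–3 we fix $j$ and condition on an atom of $\mathcal A_{j+1}$. Expectations are conditional, and the index $j$ is dropped. Write $w=(\omega_i)_{i\in I}$ and $x=x(w)$, so that $\mathbb Ex=0$. Let $p$ be the conditional version of $P_j$.

*Step 1: an exchange inequality.* The contribution of block $j$ to $2s\,\mathbb E\langle v,\eta\rangle-P$ is the expectation of $\psi_w(x)$, where
$$\psi_w(x)=\sum_{i\in I}\big[2s\,x_i\eta_b(w_i)-x_i^21\{w_i\ne0\}\big]-\kappa|x|^2 .$$
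This function is concave in $x$. Let $(w,w')$ be any coupling of two copies of $w$, and put $\bar x=\mathbb E[x(w)\mid w']$. We claim that
$$\mathbb E\psi_{w'}(\bar x)\le\mathbb E\psi_w(x). \tag{4.3}$$

To see this, let $y$ collect the noise in blocks below $j$. On the given atom, replace $v(w',y)$ by $\sum_w\mathbb P(w\mid w')v(w,y)$. The new function takes values in $K$ by convexity. It has the same $M_{j+1}$, so the increments above $j$ are unchanged. Its $j$th increment is $\bar x$. Each lower increment is averaged over $w$ with $y$ fixed, which by concavity cannot reduce its expected contribution. Maximality of $v$ gives (4.3).

*Step 2: coordinates where the noise is nonzero.* For $i\in I$ define
$$\zeta_i=\min(|x_i|,\,s|w_i|^{1/2}).$$
Use (4.3) with a coupling that exchanges a small mass between two fixed points $w,w'$, and differentiate at mass zero. With $x'=x(w')$, this gives
$$\langle\nabla\psi_w(x)-\nabla\psi_{w'}(x'),\,x-x'\rangle\ge0 .$$
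If $w$ and $w'$ differ only at $i$, it follows that
$$\big(x_i1\{w_i\ne0\}-x_i'1\{w_i'\ne0\}\big)(x_i-x_i')\le s[\eta_b(w_i)-\eta_b(w_i')](x_i-x_i').$$

Fix the other coordinates, and let $\phi(k)$ be the value of $x_i$ when $w_i=k$. Since $\eta_b(b)=0$, the last inequality yields
$$|\phi(b)|\le|\phi(0)|,\qquad |\phi(k)-\phi(k-1)|\le\tfrac32s\sqrt k\quad(b<k\le2b^2).$$
This is where the exponent $3/2$ enters. Distinguishing whether $|\phi(k)|$ exceeds $9s\sqrt k$, we obtain
$$\phi(k)^2\le\tfrac32\phi(k-1)^2+81\min(\phi(k)^2,s^2k).$$
Multiply by $2^{-k}$ and sum. The first terms on the right contribute at most $\frac34\sum_{k\ge b}2^{-k}\phi(k)^2$ and can be absorbed. Negative $k$ are treated in the same way. Therefore
$$\mathbb E\sum_{i\in I}x_i^21\{w_i\ne0\}\le324\,\mathbb E\sum_{i\in I}\zeta_i^2+4\theta\,\mathbb E|x|^2 . \tag{4.4}$$

*Step 3: statistics with few values.* We show that, if $Q=Q(w)$ takes at most $N$ values, then
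$$\kappa\,\mathbb E|\mathbb E(x\mid Q)|^2\le Csb^3\sqrt{p\log N}+\theta p/\kappa . \tag{4.5}$$

We use the sequential coupling of Marton (1996). Order $I$, and let $q_i$ be the conditional law of $w_i$ given $Q$ and the preceding coordinates. The chain rule for relative entropy gives $\sum_i\mathbb E\,\mathrm{KL}(q_i\|\pi_b)\le\log N$. Put
$$\alpha_i=[1-\pi_b(w_i)/q_i(w_i)]^+ .$$
Given $w$, generate the $w_i'$ independently. With probability $1-\alpha_i$ set $w_i'=w_i$. Otherwise draw $w_i'$ from the law proportional to $(\pi_b-q_i)^+$. Given $Q$ and the preceding coordinates of both vectors, $w_i'$ has law $\pi_b$. Thus $w'$ has the same law as $w$ and is independent of $Q$.

The inequality $[(1-r)^+]^2\le2(r-1-\log r)$ gives
$$\mathbb E\sum_i\alpha_i^2\le2\log N .$$
On $\{w_i=0\}$ we have $\alpha_i\le\theta$. Reduction to this event and its complement shows that $\mathrm{KL}(q_i\|\pi_b)\ge[(q_i(0)-\pi_b(0))^+]^2/(2\theta)$. Since $\pi_b(0)\ge1/2$, this implies
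$$\mathbb E\sum_i\alpha_i^21\{w_i=0\}\le4\theta\log N .$$

Independence and $\mathbb Ex=0$ give $\bar x=\mathbb E[x-\mathbb E(x\mid Q)\mid w']$. Hence $\mathbb E|\bar x|^2\le\mathbb E|x|^2-\mathbb E|\mathbb E(x\mid Q)|^2$. Insert this in (4.3), and apply Jensen's inequality to the sum in $\psi_{w'}$. We get
$$\begin{aligned}
\kappa\,\mathbb E|\mathbb E(x\mid Q)|^2&\le\mathbb E\sum_{i\in I}\big(2s\,x_i[\eta_b(w_i)-\eta_b(w_i')]+x_i^21\{w_i=0\ne w_i'\}\big)\\
&\le12sb^3\,\mathbb E\sum_{i\in I}|x_i|\alpha_i+\theta\,\mathbb E|x|^2 .
\end{aligned}$$
Apply the Cauchy–Schwarz inequality separately on $\{w_i\ne0\}$ and $\{w_i=0\}$. Since $\theta\le\kappa$, this proves (4.5).

We apply (4.5) twice. First let $Q$ be the point nearest to $M_j$ in a smallest $u$-net of $K$. Then $\mathbb E|x|^2\le u^2+\mathbb E|\mathbb E(x\mid Q)|^2$. Young's inequality and minimization over $u$ give
$$\kappa\,\mathbb E|x|^2\le p/4+Cb^{-8}\Psi(b^7s). \tag{4.6}$$
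(For a related bound on the variance of a Gaussian projection, see Kur, Putterman and Rakhlin 2023.)

Next put $h_i=\mathbb E(|x_i|-sb^{32})^+$ for $1\le i\le n$, and let $A=\{i:\mathbb Ex_i^2>s^2b^{32}\}$. Then $\#A\le p/(\kappa s^2b^{32})$. Take $Q=(1\{x_i>0\})_{i\in A}$. For $i\in A$ we have $h_i\le\mathbb E|x_i|=\mathbb E|\mathbb E(x_i\mid Q)|$. By (4.5),
$$\sum_{i\in A}h_i^2\le\big(Cb^3\kappa^{-3/2}b^{-16}+\theta\kappa^{-2}\big)p\le Cp/b .$$
For $i\notin A$ we have $h_i\le\mathbb Ex_i^2/(sb^{32})$, so $h_i^2\le b^{-32}\mathbb Ex_i^2$. Altogether,
$$|h|^2\le Cp/b . \tag{4.7}$$

*Step 4: one net for all blocks.* We return to unconditional expectations. Write $h_j$ for the $\mathcal A_{j+1}$-measurable vector in (4.7). Adding (4.4) and (4.6) and summing over the blocks gives
$$P\le C\,\mathbb E|\zeta|^2+C\sum_jb_j^{-8}\Psi(b_j^7s). \tag{4.8}$$

For $i\in I_j$, put $c_i=s|\omega_i|^{1/2}$, $y_i=\sum_{l<j}x_{li}$ and $r_i=v_i-M_{j+1,i}=x_{ji}+y_i$. If $x_{ji}\ge0$, then
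$$\min(|r_i|,2c_i)\ge\zeta_i+y_i-(|y_i|-c_i)^+ .$$
If $x_{ji}<0$, the same holds with $-y_i$ in place of $y_i$. Now $\mathbb E(y_i\mid\mathcal A_j)=0$. Moreover, either $\omega_i=0$ and $\zeta_i=0$, or $c_i\ge s\sqrt{b_j}\ge s\sum_{l<j}b_l^{32}$. In both cases,
$$\zeta_i\le\mathbb E\Big[\min(|r_i|,2c_i)+\sum_{l<j}h_{li}\,\Big|\,\mathcal A_j\Big].$$
By (4.7), $\sum_l(\mathbb E|h_l|^2)^{1/2}\le C(P/b_*)^{1/2}$. The inequalities of Jensen and Minkowski therefore give
$$\mathbb E|\zeta|^2\le8\,\mathbb E\sum_i\min(r_i^2,c_i^2)+CP/b_* . \tag{4.9}$$

For a fixed $q\in K$ and $i\in I_j$, let $r_i(q)=q_i-M_{j+1,i}$. Define
$$\Lambda(q)=\frac1{2s^2}\sum_j\sum_{i\in I_j}\big[\min(r_i(q)^2,c_i^2)-e_jr_i(q)^2\big].$$
Since $e^y\le1+ye^y$, every fixed real $r$ and every $i\in I_j$ satisfy
$$\mathbb E\exp\big[\min(r^2,c_i^2)/(2s^2)\big]\le1+e_jr^2/(2s^2).$$
Integrating out blocks $1,2,\dots,m$ in turn shows that $\mathbb Ee^{\Lambda(q)}\le1$.

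Let $Q$ now be the point nearest to $v$ in a smallest $u$-net. Then $\mathbb E\Lambda(Q)\le\log\sum_q\mathbb Ee^{\Lambda(q)}\le H(u)$, where $q$ runs over the net. In addition,
$$\sum_i(r_i-r_i(Q))^2\le u^2,\qquad \mathbb E\sum_{i\in I_j}r_i^2\le\sum_{l\le j}\mathbb E|x_l|^2\le P/\kappa_j .$$
Combining these bounds, we find
$$\mathbb E\sum_i\min(r_i^2,c_i^2)\le C[u^2+s^2H(u)]+CP\sum_je_j/\kappa_j .$$
Minimize over $u$, and substitute in (4.9) and (4.8). The result is (4.2) with an additional term $CP/b_*$, which is absorbed when $b_*$ is large. □

The remaining tools concern uniform entropy. Let $0\in\mathcal G\subset[-1,1]^T$ and $y\in\mathbf R^T$. Using the probability measure proportional to $y^2$, we see that
$$D(\{gy:g\in\mathcal G\})\le\int_0^{\sup_g|gy|}\sqrt{\log N(u/|y|,\mathcal G)}\,du\le|y|\,J(\mathcal G). \tag{4.10}$$
Classes derived from $\mathcal F$ by pointwise $C$-Lipschitz maps, with $0$ adjoined, have entropy integral at most $CJ(\mathcal F)$. Here we use that $J(\mathcal F)$ is bounded away from zero.

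Suprema of quadratic forms also arise in spectral analysis (Dahlhaus 1988; Mikosch and Norvaiša 1997; Dahlhaus and Polonik 2009). We need the following version.

**LEMMA 4.2** *Let $\varepsilon$ have independent centered coordinates with $\mathbb E\varepsilon_i^4\le M^4$, and let $Z=U\varepsilon$. If $0\in\mathcal G\subset[-1,1]^T$, then*
$$\mathbb E\sup_{g\in\mathcal G}\big|\operatorname{ave}[g(Z^2-\mathbb EZ^2)]\big|\le CM^2J(\mathcal G)/\sqrt n .$$

**Proof.** Split the centered form $\varepsilon^\top B(g)\varepsilon$ into its diagonal and off-diagonal parts. Put $y(t)^2=\sum_iU_{ti}^2\varepsilon_i^4$. Jensen's inequality gives $\sum_iB_{ii}(g)^2\varepsilon_i^4\le|gy|^2$ for every $g$. By symmetrization and Dudley's inequality, the diagonal part has expected supremum at most
$$C\,\mathbb ED(\{gy:g\in\mathcal G\})\le CJ(\mathcal G)M^2\sqrt n . \tag{4.11}$$

The off-diagonal part is four times the average of $\sum_{i\in I,\,l\notin I}B_{il}(g)\varepsilon_i\varepsilon_l$ over all subsets $I$. Let $\varepsilon'$ be an independent copy of $\varepsilon$. For fixed $I$, this sum is distributed, as a process in $g$, like a conditional expectation of $\varepsilon^\top B(g)\varepsilon'$. The off-diagonal part therefore has expected supremum at most
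$$4\,\mathbb E\sup_g|\varepsilon^\top B(g)\varepsilon'| . \tag{4.12}$$

With independent vectors $\varsigma,\varsigma'$ of random signs, define
$$\Gamma(x,x')=\mathbb E\sup_g|(\varsigma x)^\top B(g)(\varsigma'x')| .$$
This is a seminorm of a bilinear function of $x,x'\in\mathbf C^n$. Condition on $\varsigma'$, separate real and imaginary parts, and use (4.10). This gives $\Gamma(x,x')\le CJ(\mathcal G)\|x\|_\infty\|x'\|_2$. The same bound holds with the roles exchanged.

For real $x,x'$, apply the three lines theorem to the vectors $\operatorname{sign}(x)|x|^{2\zeta}$ and $\operatorname{sign}(x')|x'|^{2-2\zeta}$, formed coordinatewise, on $0\le\operatorname{Re}\zeta\le1$. At $\zeta=1/2$ it yields
$$\Gamma(x,x')\le CJ(\mathcal G)\|x\|_4\|x'\|_4 .$$
By symmetrization, (4.12) is at most $16\,\mathbb E\Gamma(\varepsilon,\varepsilon')\le CJ(\mathcal G)M^2\sqrt n$. □

### 4.2 Proofs for Section 2

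**Proof of Theorem 2.3.** We may take $\lambda=1$. Independently for each $i$, choose an integer $\ell\ge0$ with probability $2^{-\ell-1}$, put $b=b_*^{2^\ell}$, and let $\eta_i=\eta_b(\omega_i)$ with $\omega_i\sim\pi_b$. Every integer $k\ge2b_*$ lies in $[2b,2b^2]$ for some $\ell\le k$. Hence
$$\mathbb P\{|\eta_i|\ge k^{3/2}/2\}\ge4^{-k}.$$
By (1.1), $|\varepsilon_i|$ is stochastically smaller than $C(1+|\eta_i|)$. Symmetrization and the contraction principle give
$$\mathbb E\sup_K\langle v,\varepsilon\rangle\le C\,\mathbb E\sup_K\langle v,\varsigma\rangle+C\,\mathbb E\sup_K\langle v,\eta\rangle .$$
Dudley's inequality bounds the first term. For the second, condition on the labels $\ell$ and split the coordinates according to $\ell$ modulo $7$. Proposition 4.1 applies to each of the seven coordinate projections of $K$. These are convex, and their entropy integrals are at most $D(K)$. □

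**Proof of Theorem 2.1.** Put $W_1=Z^2-1$, $W_2=\xi Z$ and $V=\widehat\sigma^2-1$. We start from the identities of BD, Section 6.2:
$$\begin{aligned}
L(f)-R(f)&=\operatorname{ave}[f^2W_1+2(f^2-f)W_2],\\
\widehat R(f)-R(f)&=\operatorname{ave}[(1-f)^2(W_1+2W_2)+(2f-1)V].
\end{aligned} \tag{4.13}$$
Let $\Delta=f-\widetilde f$ and $\mathcal E(f)=R(f)-R(\widetilde f)$. Convexity of $\mathcal F$ implies $\mathcal E(f)\ge\operatorname{ave}[(1+\xi^2)\Delta^2]$.

Call a process on $\mathcal F$ *small* if the expected supremum of its absolute value is bounded by the first term in the theorem. The terms involving $W_1$ are small by Lemma 4.2.

For a fixed function $g$ bounded by $C$, the variable $\operatorname{ave}(gW_2)$ is small by a variance calculation. The process
$$\operatorname{ave}(g\Delta W_2)=n^{-1}\langle U^\top(g\Delta\xi),\varepsilon\rangle$$
is indexed by a convex set containing $0$. It is small by Theorem 2.3 and (4.10).

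It remains to treat $\operatorname{ave}(\Delta^2W_2)$, whose index set need not be convex. Write $\varepsilon=\varepsilon'+\varepsilon''$, where $\varepsilon_i'$ is the centered version of $\varepsilon_i1\{|\varepsilon_i|\le C_\lambda\}$. Choose the level so that $\operatorname{Var}(\varepsilon_i'')\le1/4$. Let $Z'=U\varepsilon'$ and $Z''=U\varepsilon''$. From $|\xi Z''|\le\xi^2/4+Z''^2$ we get
$$|\operatorname{ave}(\Delta^2W_2)|\le\tfrac14\mathcal E(f)+|\operatorname{ave}(\Delta^2\xi Z')|+\big|\operatorname{ave}[\Delta^2(Z''^2-\mathbb EZ''^2)]\big| .$$
The last two terms are small by Dudley's inequality and Lemma 4.2.

Expanding (4.13) around $\widetilde f$, we conclude that for all $f\in\mathcal F$,
$$\max\{|L(f)-R(f)|,\ |\widehat R(f)-R(f)|\}\le\tfrac12\mathcal E(f)+S,$$
where $\mathbb ES$ satisfies the asserted bound. Since $\widehat R(\widehat f)\le\widehat R(\widetilde f)$, it follows that $\mathcal E(\widehat f)\le4S$. Each choice of $G$ then satisfies $|G-R(\widetilde f)|\le7S$. □

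**The classes used in the lower bounds.** Let $U$ be flat, $k=\lceil n^{3/4}\rceil$, $0\le\gamma\le1/3$ and $\rho=\gamma\sqrt{n/2}$. Define
$$\mathcal B=\{v:\|v\|_1\le\rho,\ \|v\|_\infty\le\rho/k\},\qquad \mathcal F^\gamma=\{c+Uv:c\in[0,1],\ v\in\mathcal B\}\cap[0,1]^T .$$
Then $\max_{\mathcal B}\langle v,y\rangle=\rho\|y\|_*$. For $v\in\mathcal B$, the function $Uv$ is bounded by $\gamma$, and $\operatorname{ave}[(Uv)^2]\le1/k$.

The set $U\mathcal B$ lies in the convex hull of $2n$ functions bounded by $\gamma$. By Maurey's sampling argument (Pisier 1981), averages of $m=\lceil\gamma^2/u^2\rceil$ of these functions approximate it within $u$ in any $L_2(Q)$. There are at most $\min\{(2n)^m,(m+1)^{2n}\}$ such averages. Use the first count for $\gamma/\sqrt n\le u\le\gamma$, the second for smaller $u$, and the single function $0$ for larger $u$. After adding the constants, we obtain
$$\sqrt{\log N(u,\mathcal F^\gamma)}\le\sqrt{\log(C/u)}+\varphi(u),\qquad \varphi\ge0,\qquad \int_0^1\varphi(u)\,du\le C\gamma(\log n)^{3/2}. \tag{4.14}$$

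For large $n$, let $t_n$ be the largest number with $\mathbb P\{|\varepsilon_1|\ge t_n\}\ge2k/n$. Chebyshev's inequality shows that $\mathbb P\{\|\varepsilon\|_*\ge t_n\}\to1$. Also $\mathbb P\{|\varepsilon_1|>t_n\}\le4n^{-1/4}$. Consequently, if (1.1) fails for every $\lambda$, then
$$\limsup_n\,t_n/(\log n)^{3/2}=\infty . \tag{4.15}$$

**Proof of Theorem 2.2.** For $n\ge9$, take $\mathcal F_n=\mathcal F^\gamma$ with $\gamma=(\log n)^{-3/2}$. Its entropy integral is bounded by (4.14).

Draw the signal at random as $\xi=1+Z'$, where $Z'=U\varepsilon'$ and $\varepsilon'$ is an independent copy of $\varepsilon$. Then $X=1+Z_*$ with $Z_*=Z+Z'$. Exchangeability gives $\mathbb E(\xi\mid X)=(X+1)/2$.

For $f=2/3+g$,
$$L(f)-L(2/3)=2\operatorname{ave}[gX(2X/3-\xi)]+\operatorname{ave}(g^2X^2).$$
Let $\check f=2/3+\check g$ depend on $X$. Drop the last term and condition on $X$ to get
$$\mathbb E[L(\check f)-L(2/3)]\ge\tfrac13\,\mathbb E\operatorname{ave}[\check g(Z_*^2-2-Z_*)]\ge-\frac{2\rho}{3n}\mathbb E\|\varepsilon\|_*-O(n^{-1/2}).$$
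The second step uses Lemma 4.2, the bound $\mathbb E|\operatorname{ave}Z_*|=O(n^{-1/2})$, and $\|\varepsilon+\varepsilon'\|_*\le\|\varepsilon\|_*+\|\varepsilon'\|_*$.

The oracle knows $\xi$. It may therefore use $g=Uv$, where $v\in\mathcal B$ maximizes $\langle v,\varepsilon'\rangle$. For this choice,
$$R(2/3+g)-R(2/3)=-\frac{4\rho}{3n}\|\varepsilon'\|_*-\tfrac23\operatorname{ave}[g(Z'^2-1)]+\operatorname{ave}[g^2(1+\xi^2)].$$
Since $1+\xi^2\le5+2(Z'^2-1)$ and $\operatorname{ave}(g^2)\le1/k$, Lemma 4.2 shows that the last two terms have expectation $O(n^{-1/2})$. Thus
$$\mathbb E[L(\check f)-R(\widetilde f)]\ge\frac{2\rho}{3n}\mathbb E\|\varepsilon\|_*-O(n^{-1/2}).$$

Finally, $\operatorname{ave}(\xi^2)$ has mean $2$ and variance $O(1/n)$, and the risk of $\check fX$ at $\xi$ is at most $1+\operatorname{ave}(\xi^2)$. Signals with $\operatorname{ave}(\xi^2)>3$ therefore contribute $O(1/n)$. This proves the inequality, and (4.15) gives the last assertion. □

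### 4.3 Proofs for Section 3

**Proof of Theorem 3.1.** Put $\widehat\Delta=\widehat f-\widetilde f$. By (4.13),
$$d(\widehat f)-d(\widetilde f)=2\sqrt n\operatorname{ave}[\widehat\Delta(W_1+W_2)].$$
By Theorem 2.1, with probability tending to one $\widehat\Delta$ belongs to the convex class
$$\mathcal G=\{g\in\mathcal F-\widetilde f:\operatorname{ave}[(1+\xi^2)g^2]\le n^{-1/4}\}.$$
This class satisfies $N(u,\mathcal G)\le N(u/2,\mathcal F)$.

Suppose that a random function $y$ has $\mathbb E\operatorname{ave}(y^2)=O(1)$ and $\sup_{\mathcal G}\operatorname{ave}(g^2y^2)\to_p0$. By (4.10) and (3.1), $n^{-1/2}D(\{gy:g\in\mathcal G\})$ tends to zero in probability. It is bounded by a constant times $\operatorname{ave}(y^2)^{1/2}$, so its mean also tends to zero. We use this three times.

- For the $W_2$ term, take $y=\xi$ and apply Theorem 2.3.
- For the diagonal part of the $W_1$ term, take $y$ as in (4.11). Here $\operatorname{ave}(g^2y^2)\le[\operatorname{ave}(g^2)\operatorname{ave}(\varepsilon^8)]^{1/2}$.
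- For its off-diagonal part, apply Theorem 2.3 to (4.12), conditionally on $y=U\varepsilon'$. Here $\sup_{\mathcal G}\operatorname{ave}(g^2y^2)\to_p0$ by Lemma 4.2.

Hence $d(\widehat f)-d(\widetilde f)\to_p0$.

We turn to $\widehat\tau^2$, writing $\widehat a,\widehat z$ for the estimates of $a,z$. Jensen's inequality gives $\operatorname{ave}[(\widehat a-a)^2]\le4\operatorname{ave}(\widehat\Delta^2)\to_p0$. This settles the first and third terms of $\widehat\tau^2$. The second term equals $4[\widehat R(\widehat f)-\operatorname{ave}(\widehat f^2)]$ and is consistent by Theorem 2.1. For the fourth, note that
$$\widehat z-z=B(1-\widetilde f)\varepsilon-U^\top(\widehat\Delta X).$$
The centered variable $\operatorname{ave}[a\,B(1-\widetilde f)\varepsilon]$ has variance at most $1/n$. Moreover, $\operatorname{ave}(\widehat\Delta^2X^2)\to_p0$ by Theorem 2.1 and Lemma 4.2. Thus $\widehat\tau^2-\tau^2\to_p0$.

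It remains to show that $d(\widetilde f)/\tau$ is asymptotically standard normal. Let $A$ be the strictly lower triangular part of $B(2\widetilde f-1)$. Triangular truncation increases the operator norm by at most a factor $C\log n$ (Kwapień and Pełczyński 1970). Hence $\|A\|\le C\log n$, while each row of $A$ has length at most one. We have $d(\widetilde f)=n^{-1/2}\sum_i\chi_i$, with martingale differences
$$\chi_i=a_i(\varepsilon_i^2-1)+2\varepsilon_i[(A\varepsilon)_i-z_i].$$

By (3.2), $\sum_i\mathbb E\chi_i^4\le C_\lambda(n+\sum_iz_i^4)=o(n^2)$. The sum of the conditional variances is a constant plus
$$\langle4\beta_3a-8z,A\varepsilon\rangle+4|A\varepsilon|^2 .$$
This sum has mean $n\tau^2$ and variance $O(n\log^2n)$. So Lyapunov's condition holds, and the normalized conditional variance tends to one in probability. The martingale central limit theorem (Hall and Heyde 1980, Corollary 3.1) completes the proof. □

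**Proof of Theorem 3.2.** By Hoeffding's inequality there is a $\xi\in\{-1,1\}^T$ with $\|U^\top\xi\|_\infty\le C\sqrt{\log n}$. Changing signs of rows of $U$ preserves flatness, $L$ and $\widehat R$, so we may assume $\xi\equiv1$. Then $\widetilde f\equiv1/2$, $\tau=1$, and (3.2) holds.

By (4.15), choose $n_1<n_2<\cdots$ with $n_1\ge9$ and $t_{n_l}\ge4^l(\log n_l)^{3/2}$. For $n=n_l$, let $\mathcal F_n=\mathcal F^\gamma$ with $\gamma=2^{-l}(\log n)^{-3/2}$. For all other $n$, take $\gamma=0$. The integrals of $\varphi$ in (4.14) are summable, so (3.1) holds.

For $f=1/2+g$,
$$\begin{aligned}
L(f)-L(1/2)&=\operatorname{ave}(gW_1)+\operatorname{ave}(g^2X^2),\\
\widehat R(f)-\widehat R(1/2)&=-\operatorname{ave}(gW_1)-2\operatorname{ave}(gZ)+\operatorname{ave}(g^2X^2).
\end{aligned}$$
The first identity and Lemma 4.2 give $L(\widehat f)\ge L(1/2)-O_p(n^{-1/2})$.

In the second identity take $g=Uv$, where $v\in\mathcal B$ maximizes $\langle v,\varepsilon\rangle$. As in the proof of Theorem 2.2, the first and last terms are $O_p(n^{-1/2})$. Since $\widehat f$ minimizes $\widehat R$,
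$$\widehat R(\widehat f)\le\widehat R(1/2)-2\rho\|\varepsilon\|_*/n+O_p(n^{-1/2}).$$
Because $d(1/2)=O_p(1)$, we conclude that $d(\widehat f)\ge\sqrt2\,\gamma\|\varepsilon\|_*-O_p(1)$. Along $(n_l)$, the first term exceeds $2^l$ with probability tending to one. The statement about $\widehat C$ follows because $\widehat\tau=O_p(1)$. □
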